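# What Does Lipschitz Reparametrization Buy? Randomized Q-learning and the Dimension of the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

To analyze Randomized Q-learning (RandQL) in metric spaces, Tiapkin et al. (2023) assume that the next state is a Lipschitz function of the state-action pair for each value of the noise. They obtain the regret $\widetilde O(T^{1-1/(d+2)})$, which is also attainable for kernels that are merely Lipschitz in the 1-Wasserstein distance. We ask whether their assumption makes learning easier, and show that it does. For kernels that are Lipschitz in the $q$-Wasserstein distance, with noise of dimension $\gamma\in[0,1]$, the minimax regret is, up to logarithmic factors,
$$T^{\,1-1/\max\{d+2\gamma,\ 2+d/q\}} .$$
Reparametrization gives $q=\infty$. In that case, noise with boundedly many outcomes has regret $\widetilde O(\sqrt T+T^{1-1/d})$, whereas for $q=1$ it is as hard as arbitrary noise. The rate is attained by Multiscale-RandQL, which applies Beta learning rates to the distribution of the targets and chooses a separate spatial resolution for each threshold. The algorithm is given no information about the shape or dimension of the noise.

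## 1 Introduction

An agent acting in a continuous space may never visit the same state twice. It must pool observations from nearby state-action pairs, and so trade the bias of pooling against the noise of the observations. In episodic Markov decision processes (MDPs) with Lipschitz values, this trade-off leads to regret $\widetilde O(T^{(d+1)/(d+2)})$ over $T$ episodes. Here $d$ is the covering dimension (Song and Sun, 2019; Sinclair et al., 2019) or the zooming dimension (Cao and Krishnamurthy, 2020; Sinclair et al., 2023). It suffices that the rewards be Lipschitz and that the kernel be Lipschitz in the 1-Wasserstein distance.

Tiapkin et al. (2023) reach the same rate by randomizing the learning rates of Q-learning, a method that Wang et al. (2025) developed further in the tabular case. Their metric analysis uses a stronger hypothesis: $s_{h+1}=F_h(s_h,a_h,\xi_h)$, where $F_h(\cdot,\xi)$ is Lipschitz for almost every value of the unobserved noise $\xi$. They remark that they know no natural compact example separating this from the Wasserstein condition. The regret bounds do not separate the two either.

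The two conditions do describe different systems. Consider an actuator that sends $x=(s,a)$ to $f(x)$ with probability $\mu(x)$ and otherwise to $g(x)\ne f(x)$, with $f,g,\mu$ Lipschitz. This kernel is always Wasserstein-Lipschitz. On a connected space, however, a continuous map $F(\cdot,\xi)$ cannot switch between the two branches, so reparametrization forces $\mu$ to be constant. This suggests our question: *is Lipschitz reparametrization only a device of the proof, or does it change the optimal regret?*

The closest earlier result is for bandits. Kleinberg et al. (2008, 2019) obtain faster rates for Lipschitz bandits whose additive noise has one fixed law that is revealed to the learner, for example a law with an atom. Bartlett et al. (2019) adapt to an unknown noise range in black-box optimization. For deterministic MDPs, Ni et al. (2019) prove regret $O(T^{d/(d+1)})$; their arXiv abstract states the exponent $(d-1)/d$. In our problem the noise law is unknown, varies with the state and action, and is seen through bootstrapped value estimates. To our knowledge, no exponent below $(d+1)/(d+2)$ was known in this setting, even for noise with two outcomes.

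We find that the optimal regret is $T^{1-1/d^\star}$, up to logarithms, with $d^\star$ as follows.

| Noise | $\mathcal W_1$-Lipschitz | $\mathcal W_q$-Lipschitz | Lipschitz reparametrization |
|---|---|---|---|
| Arbitrary (known rate) | $d+2$ | $d+2$ | $d+2$ |
| Dimension $\gamma<1$ | $d+2$ | $\max\{d+2\gamma,\,2+d/q\}$ | $\max\{d+2\gamma,\,2\}$ |
| Boundedly many outcomes | $d+2$ | $\max\{d,\,2+d/q\}$ | $\max\{d,\,2\}$ |

For example, in dimension $d=2$ with three outcomes, reparametrization lowers the optimal regret from $T^{3/4}$ to $\sqrt T$.

Our contributions are:

- Multiscale-RandQL, an extension of RandQL that adapts to the geometry of the noise without estimating it.
- A regret bound for every $q\in[1,\infty]$ and every noise geometry (Theorem 1). For $q=\infty$ it scales with the zooming dimension, and for arbitrary noise it recovers the rate $H^{5/2}T^{(d+1)/(d+2)}$.
- A matching lower bound in $T$, for every $q$ and every profile of the noise across scales (Theorem 2).

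## 2 Setting

We consider an episodic MDP with horizon $H$, unknown kernels $p_h$, and deterministic rewards $r_h\in[0,1]$ that are observed when received. The spaces $\mathcal S$ and $\mathcal A$ are compact metric spaces. Their product $\mathcal X$ carries the metric $\rho=\max\{\rho_{\mathcal S},\rho_{\mathcal A}\}$, normalized so that $\rho\le1$.

**Values and regret.** The optimal values satisfy $Q_h^\star=r_h+p_hV^\star_{h+1}$ and $V_h^\star(s)=\max_aQ_h^\star(s,a)$, with $V^\star_{H+1}=0$. Let $\mathrm{gap}_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$. In episode $t$ the agent follows a policy $\pi^t$ from an arbitrary initial state $s_1^t$ and visits the pairs $x_h^t=(s_h^t,a_h^t)$. Its regret is
$$\mathfrak R^T=\sum_{t=1}^T V_1^\star(s_1^t)-V_1^{\pi^t}(s_1^t).$$

**Hierarchical partition.** Put $D=\lfloor\log_2T\rfloor$ and $\varepsilon_\ell=2^{-\ell}$. For $0\le\ell\le D$, take a maximal $\varepsilon_\ell/4$-separated set $\mathcal N_\ell\subseteq\mathcal X$. Map each $x$ to a nearest point of $\mathcal N_D$, and each point of $\mathcal N_{\ell+1}$ to a nearest point of $\mathcal N_\ell$, breaking ties in a fixed order. The nonempty fibers of the resulting map $\mathcal X\to\mathcal N_\ell$ are the *cells of level $\ell$*. These partitions are nested, and the cell $B_\ell(x)$ containing $x$ has diameter at most $\varepsilon_\ell$.

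## 3 Randomized Q-learning across Scales

### 3.1 Assumptions

**Assumption 1 (order $q\in[1,\infty]$).** Each $r_h$ is $L_r$-Lipschitz. For all $h,x,x'$, there is a coupling $(s,s')$ of $p_h(x)$ and $p_h(x')$ such that
$$\|\rho_{\mathcal S}(s,s')\|_{L^q}\le L_F\,\rho(x,x').$$
The agent knows $q$ and a number $L\ge\max\{1,\ L_r\sum_{i=0}^{H-1}L_F^i\}$.

The case $q=1$ is the usual Wasserstein condition. Lipschitz reparametrization implies the case $q=\infty$: use the same $\xi$ at $x$ and at $x'$.

**Definition 1 (noise width).** Let $M(r)$ be the smallest integer such that the support of every $p_h(x)$ can be covered by $M(r)$ closed balls of radius $r$. For $\varepsilon\in(0,1]$, set
$$\omega(\varepsilon)=\inf_{r\ge\varepsilon}rM(r)\ \in[\varepsilon,1].$$
The noise has *dimension* $\gamma\in[0,1]$, with constant $K$, if $\omega(\varepsilon)\le K\varepsilon^{1-\gamma}$ for all $\varepsilon$.

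Every MDP satisfies this with $\gamma=K=1$. A box-counting bound $M(r)\le Kr^{-\gamma}$ gives dimension $\gamma$. In particular, $\gamma=0$ when each transition has at most $K$ outcomes, as with slipping actions, dropped control packets, or demand with finitely many values. Such noise can have variance of order one.

### 3.2 Concept

Let $Y_h(x)=r_h(x)+V^\star_{h+1}(s')$, with $s'\sim p_h(x)$, be the ideal target. Then
$$Q_h^\star(x)=\int_0^H\mathbb P(Y_h(x)>y)\,dy .$$
Averaging the targets in a cell estimates the integrand at the same spatial resolution for all thresholds $y$. This can be wasteful.

Suppose $q=\infty$ and the noise has finitely many outcomes. If $y$ is farther than $Lr$ from every atom of $Y_h(x)$, then $\mathbb P(Y_h(\cdot)>y)$ is constant within distance $r$ of $x$. It can be estimated without bias from a cell of diameter $r$. The remaining thresholds need smaller cells, which hold fewer samples, but these thresholds have total length only $O(Lr)$.

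The agent does not have to locate the atoms. Each cell containing $x$ supplies an upper bound on the whole tail function. We take the minimum of these bounds at each threshold, and integrate afterwards.

**Connection with earlier methods.** RandQL keeps the mean of a Dirichlet-weighted sample of targets (Tiapkin et al., 2023, Remark 1). We keep the weighted distribution itself. Optimism through distribution functions goes back to Anderson (1969) and was used in RL by Keramati et al. (2020) and Liang and Luo (2022). Intersecting confidence sets across bandwidths is an idea of Lepski (1990) and Goldenshluger and Nemirovski (1997). Wang et al. (2024) show that distributional learning helps when variances are small; the gain here persists at constant variance.

**Error propagation.** The actual targets contain the estimate $\overline V_{h+1}$, which need not be continuous. Each target is also used at $\log T$ scales, so a direct analysis would lose a factor $(\log T)^H$. Lemma 4 avoids this by dividing the thresholds among the scales, so that each unit of overestimation is passed back with total weight $1+O(1/H)$.

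### 3.3 Algorithm

For a confidence level $\delta\in(0,1)$, set
$$\iota=2\log(1000H^2T^4/\delta),\qquad \kappa=72^2\iota,\qquad J=\lceil144\iota\rceil .$$

**Counts and stages.** The visits to each cell $B$ at step $h$ are divided into stages of lengths $e_0=H$ and $e_{i+1}=\lfloor(1+1/H)e_i\rfloor$, as in Zhang et al. (2020).

**Temporary and policy tails.** Each pair $(h,B)$ stores $J$ temporary functions $\widetilde G^j_{h,B}$ on $\mathbb R$, initially equal to $2$. It also stores one policy function $\overline G_{h,B}$, initially equal to $1$. The value $2$ plays the role of the optimistic prior in RandQL.

**Policy Q-values.** For $0\le k\le m\le D$, let
$$\ell(k,m)=k+\lceil(m-k)/q\rceil .$$
This level is nondecreasing in $k$ and lies in $[k,m]$. It equals $k$ when $q=\infty$ and $m$ when $q=1$. Define
$$\overline Q_h(x)=H\wedge\min_{0\le m\le D}\left\{(m+1)L\varepsilon_m+\int_0^H\min_{0\le k\le m}\overline G_{h,B_{\ell(k,m)}(x)}\big(y-2L\varepsilon_k\big)\,dy\right\},\tag{1}$$
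together with $\overline V_h(s)=\max_a\overline Q_h(s,a)$ and $\overline V_{H+1}=0$.

> **Algorithm 1: Multiscale-RandQL.** In each episode, for $h=1,\dots,H$:
>
> 1. Play $a_h\in\arg\max_a\overline Q_h(s_h,a)$, and observe the reward and $s_{h+1}$.
> 2. Form the target $z=r_h(x_h)+\overline V_{h+1}(s_{h+1})$.
> 3. For each level $\ell\le D$, let $B=B_\ell(x_h)$, and let $\tilde n$ be the number of earlier visits in its current stage. For each $j\le J$, draw an independent $w\sim\mathrm{Beta}(1/\kappa,\,1+\tilde n/\kappa)$ and set
> $$\widetilde G^j_{h,B}(y)\leftarrow(1-w)\,\widetilde G^j_{h,B}(y)+w\,\mathbf 1\{z>y\}\qquad\text{for all }y .$$
> 4. For each such $B$ whose stage is now complete, set $\overline G_{h,B}\leftarrow\min\{1,\max_j\widetilde G^j_{h,B}\}$ and reset every $\widetilde G^j_{h,B}$ to $2$.

The terms involving $L$ in (1) correct for discretization and do not depend on counts. Statistical optimism comes from the learning rates and the prior.

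### 3.4 Regret bound

Let $N(\ell,k)$ be the maximum over $h$ of the number of level-$\ell$ cells that contain a point with $\mathrm{gap}_h\le24L\varepsilon_k$. The following results are proved in Appendix A.

**Theorem 1.** *There is an absolute constant $C_0$ such that, under Assumption 1, Multiscale-RandQL satisfies with probability at least $1-\delta$*
$$\mathfrak R^T\le C_0\,\iota^2\min_{0\le m\le D}\left\{LHT\varepsilon_m+H^{5/2}\sum_{k=0}^m\min\{1,L\omega(\varepsilon_k)\}\sqrt{T\,N(\ell(k,m),k)}\right\}.$$

To turn this into a rate, suppose that for some $C\ge1$,
$$N(\ell(k,m),k)\le C\,\varepsilon_{\ell(k,m)}^{-d}\qquad\text{for all }k\le m\le D.\tag{2}$$
For every $q$, this holds with $d$ the covering dimension. For $q=\infty$ it also holds with $d$ the zooming dimension, defined through $\varepsilon$-covers of the sets $\{\mathrm{gap}_h\le200L\varepsilon\}$. Indeed, the cells counted by $N(k,k)$ correspond to $\varepsilon_k/4$-separated net points with gap at most $25L\varepsilon_k$.

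**Corollary 1.** *Assume (2). On the event of Theorem 1, and up to factors depending on $d$, the following bounds hold.*

*(a) If the noise has dimension $\gamma$ with constant $K$, then*
$$\mathfrak R^T=\widetilde O\big(K\sqrt C\,LH^{5/2}\,T^{1-1/d^\star}\big),\qquad d^\star=\max\{d+2\gamma,\ 2+d/q\}.$$

*(b) For arbitrary noise, $\mathfrak R^T=\widetilde O\big((LH+\sqrt C\,H^{5/2})\,T^{(d+1)/(d+2)}\big)$.*

*(c) If $q=\infty$ and each $p_h(x)$ is supported on $K$ balls of radius $\sigma\le1$, then*
$$\mathfrak R^T=\widetilde O\Big(K\sqrt C\,LH^{5/2}\Big[\sigma^{\frac2{d+2}}T^{\frac{d+1}{d+2}}+T^{1-\frac1{\max\{2,d\}}}\Big]\Big).$$

**Discussion.** One run of the algorithm satisfies all three bounds, without knowledge of $K,\gamma,\sigma,C$ or $d$. Part (b) is the rate of Sinclair et al. (2023) and Tiapkin et al. (2023). Part (a) improves its exponent whenever $d>0$, $\gamma<1$ and $q>1$. The full improvement can occur at finite $q$: for $d\ge4$, the 2-Wasserstein condition already gives the same exponent as reparametrization. Part (c) shows that the gain degrades continuously when discrete noise is blurred.

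**Computational complexity.** The algorithm stores scalar targets and their weights. It stores no next states and does no planning. Every tail is a step function, and cells can be created on their first visit. The space needed is therefore $\widetilde O(HT)$. With $A$ actions and constant-time cell lookup, an episode takes at most $\widetilde O(HAT)$ time. Both costs exceed those of Adaptive-RandQL.

## 4 Lower Bound

Call $\bar\omega:(0,1]\to(0,1]$ a *profile* if it is nondecreasing, $\bar\omega(r)/r$ is nonincreasing, and $\bar\omega(1)=1$. Every noise width is a profile. For the second property, write $\omega(\varepsilon)/\varepsilon=\inf_{u\ge1}uM(u\varepsilon)$.

Let $\mathcal M(d,q,\bar\omega)$ be the class of MDPs with the following properties:

- $\mathcal S=[0,1]^d$ with the sup norm, $\mathcal A=\{-1,1\}$ with the discrete metric, and $H=2$;
- Assumption 1 holds with order $q$ and $L_r=L_F=1$;
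- the noise width satisfies $\omega\le3\bar\omega$.

Define
$$\eta(r)=\min\left\{1,\ \frac{\bar\omega(r)^2}{T\,r^{d+2}}\right\}^{1/(2+d/q)},\qquad \Phi(T)=\sup_{0<r\le1}\ T\,r\,\eta(r).$$

**Theorem 2.** *For every integer $d\ge1$, every $q\in[1,\infty]$, every profile $\bar\omega$ and every $T$,*
$$\frac{\Phi(T)}{64\pi}\ \le\ \inf_{\text{algorithms}}\ \sup\ \mathbb E[\mathfrak R^T]\ \le\ C_d\,\Phi(T)\log^3(2T).$$
*The supremum is over $\mathcal M(d,q,\bar\omega)$ and over deterministic sequences of initial states, and $C_d$ depends only on $d$. For $q=\infty$, the lower bound uses only MDPs that have a Lipschitz reparametrization.*

The proof is in Appendix B.

**Discussion.** For $\bar\omega(r)=r^{1-\gamma}$, the supremum defining $\Phi$ is attained at $r=1$ or at $r=T^{-1/(d+2\gamma)}$. Hence $\Phi(T)=T^{1-1/d^\star}$, and the exponent in Corollary 1(a) is optimal. The two maximizers correspond to two obstacles. At $r=1$, a small probability moves between distant outcomes. At the small scale, a constant share of the probability moves by one step of a fine lattice.

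For $\gamma=0$, the hard instances have at most three outcomes per transition. Such MDPs therefore have minimax regret $\widetilde\Theta(T^{(d+1)/(d+2)})$ under the 1-Wasserstein condition and $\widetilde\Theta(T^{1-1/\max\{2,d\}})$ under reparametrization.

## 5 Conclusion

Lipschitz reparametrization has statistical content. It replaces the $2$ in the classical $d+2$ by twice the dimension of the noise, until the rate reaches $\sqrt T$. Under the 1-Wasserstein condition, this dimension has no effect on the exponent.

**Scope of optimality.** Theorem 2 concerns the dependence on $T$, with varying initial states. We do not determine the optimal dependence on $H$ and $L$. Faster rates may also be possible for a fixed initial state.

**Unknown order and memory.** It remains open whether one can adapt to $q$, and how far the stored tail functions can be compressed without changing the exponent.

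## References

- Anderson (1969). Confidence limits for the expected value of an arbitrary bounded random variable with a continuous distribution function. *Bull. Int. Stat. Inst.*
- Bartlett, Gabillon and Valko (2019). A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. *ALT.*
- Cao and Krishnamurthy (2020). Provably adaptive reinforcement learning in metric spaces. *NeurIPS.*
- Freedman (1975). On tail probabilities for martingales. *Ann. Probab.*
- Goldenshluger and Nemirovski (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*
- Jin, Allen-Zhu, Bubeck and Jordan (2018). Is Q-learning provably efficient? *NeurIPS.*
- Keramati, Dann, Tamkin and Brunskill (2020). Being optimistic to be conservative: quickly learning a CVaR policy. *AAAI.*
- Kleinberg, Slivkins and Upfal (2008). Multi-armed bandits in metric spaces. *STOC.* Extended as: Bandits and experts in metric spaces, *J. ACM*, 2019.
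- Lepski (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*
- Liang and Luo (2022). Bridging distributional and risk-sensitive reinforcement learning with provable regret bounds. arXiv:2210.14051.
- Ni, Yang and Wang (2019). Learning to control in metric space with optimal regret. arXiv:1905.01576.
- Rigollet and Zeevi (2010). Nonparametric bandits with covariates. *COLT.*
- Sinclair, Banerjee and Yu (2019). Adaptive discretization for episodic reinforcement learning in metric spaces. *POMACS.*
- Sinclair, Banerjee and Yu (2023). Adaptive discretization in online reinforcement learning. *Oper. Res.*
- Song and Sun (2019). Efficient model-free reinforcement learning in metric spaces. arXiv preprint.
- Tiapkin, Belomestny, Calandriello, Moulines, Munos, Naumov, Perrault, Valko and Ménard (2023). Model-free posterior sampling via learning rate randomization. *NeurIPS.*
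- H. Wang, Xu and Chi (2025). Provably efficient and agile randomized Q-learning. arXiv:2506.24005.
- K. Wang, Oertell, Agarwal, Kallus and Sun (2024). More benefits of being distributional: second-order bounds for reinforcement learning. arXiv:2402.07198.
- Zhang, Zhou and Ji (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS.*

---

# Appendix

## A Proofs for Multiscale-RandQL

A superscript $t$ on an estimate denotes its value at the start of episode $t$. We write
$$Y_h^t=r_h(x_h^t)+V^\star_{h+1}(s^t_{h+1}),\qquad \zeta_h^t=\overline V{}_h^t(s_h^t)-V_h^\star(s_h^t).$$
The target used by the algorithm is then $z_h^t=Y_h^t+\zeta_{h+1}^t$. Let $G_{h,x}(y)=\mathbb P(Y_h(x)>y)$. We omit $h$ when it is fixed.

### A.1 Regularity of the targets

**Lemma 1.** *The functions $Q_h^\star$ and $V_h^\star$ are $L$-Lipschitz, and $\mathrm{gap}_h$ is $2L$-Lipschitz and at most $L$. Any two ideal targets can be coupled so that $\|Y(x)-Y(x')\|_{L^q}\le L\rho(x,x')$. If $x$ and $x'$ share a cell of level $\ell(k,m)$, this coupling satisfies*
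$$\mathbb E\big(|Y(x)-Y(x')|-L\varepsilon_k\big)_+\le L\varepsilon_m .\tag{3}$$

*Proof.* Let $L_{H+1}=0$ and $L_h=L_r+L_FL_{h+1}$, so that $L_h\le L$. Suppose $V^\star_{h+1}$ is $L_{h+1}$-Lipschitz. The coupling of Assumption 1 gives $\|Y(x)-Y(x')\|_{L^q}\le L_h\rho(x,x')$. Hence $Q_h^\star=\mathbb EY$ is $L_h$-Lipschitz, and so is its maximum over actions. The claims about the gap follow, using $\rho\le1$.

For $q=\infty$, the left side of (3) is zero. For finite $q$, we use $(t-u)_+\le t^q/u^{q-1}$ for $t\ge0$ and $u>0$. This bounds the left side by $L\varepsilon_k2^{-q(\ell(k,m)-k)}\le L\varepsilon_k2^{-(m-k)}=L\varepsilon_m$. ∎

### A.2 Concentration

Consider a completed stage of $(h,B)$, with visits in episodes $\tau_1,\dots,\tau_n$. Let $\overline G$ be the policy function it produces. Define
$$u(y)=\frac1n\sum_iG_{x^{\tau_i}}(y),\qquad \hat u(y)=\frac1n\sum_i\mathbf 1\{Y^{\tau_i}>y\},\qquad \hat v(y)=\frac1n\sum_i\mathbf 1\{z^{\tau_i}>y\},$$
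and, for $v\in[0,1]$,
$$\beta_n(v)=3\sqrt{v(1-v)\iota/n}+9\iota/n .$$

**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which every completed stage satisfies*
$$|\hat u(y)-u(y)|\le\beta_n(\hat u(y))\qquad\text{for all }y\in\varepsilon_D\mathbb Z,\tag{4}$$
$$\min\{1,\ \hat v(y)+\beta_n(\hat v(y))\}\le\overline G(y)\le\hat v(y)+\frac{360\,\iota}{\sqrt n}\qquad\text{for all }y\in\mathbb R.\tag{5}$$

*Proof.* **Transitions.** A stage is identified by its step, its level, and the episode of its first visit. There are at most $H(D+1)T\le HT^2$ such labels. Inequality (4) is trivial outside $[0,H]$, and this interval contains at most $2HT$ grid points. Fix a label and a grid point $y$.

Whether a visit belongs to the stage is known before its transition. The terms $\mathbf 1\{Y^\tau>y\}-G_{x^\tau}(y)$, taken over these visits, are therefore martingale differences bounded by $1$. By concavity, their total conditional variance at the end of the stage is at most $nu(1-u)$.

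Freedman's (1975) inequality states that, for fixed $W$, with probability at least $1-2e^{-\iota}$, either this variance exceeds $W$ or the sum is at most $\sqrt{2W\iota}+2\iota/3$ in absolute value. Take a union bound over $W\in\{1,\dots,T\}$, and use $W=\max\{1,\lceil nu(1-u)\rceil\}$. This gives
$$\Delta:=|\hat u-u|\le\sqrt{2u(1-u)\iota/n}+2\iota/n .$$
Now $u(1-u)\le\hat u(1-\hat u)+\Delta$ and $\sqrt{2\Delta\iota/n}\le\Delta/2+\iota/n$. Substituting and rearranging yields (4). The total failure probability is at most $4H^2T^4e^{-\iota}$.

**Learning rates.** The temporary functions are not read until the stage ends. We may therefore draw all learning rates of a stage at that moment, with its targets already fixed.

Let $g_0\sim\mathrm{Gamma}(1)$ and $g_1,\dots,g_n\sim\mathrm{Gamma}(1/\kappa)$ be independent. The ratios $g_i/(g_0+\dots+g_i)$ are independent and have the Beta laws of Algorithm 1. Unrolling the update at a fixed $y$, each ensemble member has the law of
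$$\widetilde G(y)=\frac{2g_0+g_++0\cdot g_-}{g_0+g_++g_-},\qquad g_+\sim\mathrm{Gamma}(\bar n\hat v),\quad g_-\sim\mathrm{Gamma}(\bar n(1-\hat v)),\quad \bar n=\frac n\kappa .$$
Here a Gamma variable of shape zero is zero. For $\theta\in[0,1]$, set $Z=(1-\theta)g_+-\theta g_-$ and $\widetilde Z=Z-\mathbb EZ$. Then
$$\widetilde G(y)\ge\theta\iff(2-\theta)g_0+\widetilde Z\ge\bar n(\theta-\hat v).\tag{6}$$
The variance $\varsigma^2$ of $Z$ satisfies $\bar n\hat v(1-\hat v)\le\varsigma^2\le\bar n$. The fourth cumulant of $Z$ is at most $6\varsigma^2$.

*Lower bound.* Take $\theta=\min\{1,\hat v+\beta_n(\hat v)\}$. By the choice of $\kappa$, the right side of (6) is at most $(\varsigma+1)/24$.

- Suppose $\varsigma\ge1$. Then $\mathbb E\widetilde Z^4\le9\varsigma^4$, and Hölder's inequality gives $\mathbb E\widetilde Z_+=\frac12\mathbb E|\widetilde Z|\ge\varsigma/6$. By Cauchy–Schwarz, $\mathbb E\widetilde Z_+\le\varsigma/12+\varsigma\,\mathbb P(\widetilde Z\ge\varsigma/12)^{1/2}$. Thus $\mathbb P(\widetilde Z\ge\varsigma/12)\ge1/144$.
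- Suppose $\varsigma<1$. Cantelli's inequality gives $\mathbb P(\widetilde Z\ge-1)\ge1/2$. Independently, $\mathbb P(g_0\ge2)=e^{-2}$.

In either case $\mathbb P(\widetilde G(y)\ge\theta)\ge1/144$. So all $J$ members fall below $\theta$ with probability at most $e^{-\iota}$.

*Upper bound.* Take $\theta=\hat v+5\sqrt{\iota/\bar n}=\hat v+360\iota/\sqrt n$. There is nothing to prove if $\theta\ge1$, so assume $\theta<1$, which implies $\iota<\bar n$. The Gamma moment generating function gives
$$\log\mathbb Ee^{\lambda\widetilde Z}\le\frac{\lambda^2\varsigma^2}{2(1-\lambda)}\qquad(0<\lambda<1).$$
Hence, with probability at least $1-2e^{-\iota}$, both $\widetilde Z\le\sqrt{2\bar n\iota}+\iota$ and $g_0\le\iota$. In that case $(2-\theta)g_0+\widetilde Z<5\sqrt{\bar n\iota}$, and (6) gives $\widetilde G(y)<\theta$.

**Union bound.** As $y$ varies, the set $\{i:z^{\tau_i}>y\}$ takes at most $n+1\le2T$ values. Summing over these values, the members and the stages, and adding the failure probability of (4), we obtain at most
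$$(6+4J)H^2T^4e^{-\iota}\le425\,H^2T^4e^{-\iota/2}\le\delta/2 .\qquad∎$$

### A.3 Optimism

**Lemma 3.** *On $\mathcal E$, we have $\overline Q{}_h^t\ge Q_h^\star$ for all $t$ and $h$. In particular, $\zeta_h^t\ge0$.*

*Proof.* We use induction on $t$. By the induction hypothesis, every stage completed before episode $t$ has $z^{\tau_i}\ge Y^{\tau_i}$, so $\hat v\ge\hat u$.

The map $v\mapsto\min\{1,v+\beta_n(v)\}$ is concave on $[0,1]$ and attains its maximum at $1$. It is therefore nondecreasing. Inequalities (4) and (5) then give $\overline G\ge u$ on the grid. Both functions are nonincreasing and $L\varepsilon_k\ge\varepsilon_D$, so
$$\overline G(y-2L\varepsilon_k)\ge u(y-L\varepsilon_k)\qquad\text{for all }y.$$

Fix $x$ and $m$. Let $\overline G_k$ be the current policy function of the cell $B_{\ell(k,m)}(x)$. For any $x'$ in this cell, Lemma 1 gives
$$\int\big(G_x(y)-G_{x'}(y-L\varepsilon_k)\big)_+dy\le\int\mathbb P\big(Y(x')+L\varepsilon_k\le y<Y(x)\big)\,dy\le L\varepsilon_m .$$
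Averaging over the points of the last completed stage, and using convexity, we get
$$\int_0^H\big(G_x(y)-\overline G_k(y-2L\varepsilon_k)\big)_+dy\le L\varepsilon_m .$$
This also holds if no stage is complete, since then $\overline G_k=1$. Finally,
$$G_x(y)\le\min_{k\le m}\overline G_k(y-2L\varepsilon_k)+\sum_{k=0}^m\big(G_x(y)-\overline G_k(y-2L\varepsilon_k)\big)_+ .$$
Integrating shows that each expression in braces in (1) is at least $Q_h^\star(x)$. So is $H$. ∎

### A.4 Dividing the thresholds among the scales

Fix $h$ and $m$. Write $C_k(x)=B_{\ell(k,m)}(x)$, so that $C_0(x)\supseteq\dots\supseteq C_m(x)$ and $\operatorname{diam}C_k(x)\le\varepsilon_k$. Put
$$\Lambda=4H(D+1),\qquad\lambda_k=\min\{H,\ 10\Lambda L\,\omega(\varepsilon_k)\}.$$
The following Whitney-type partition of unity is used only in the analysis.

**Lemma 4.** *There are functions $\varphi_k(x,\cdot):\mathbb R\to[0,1]$, for $0\le k\le m$, that sum to one. Each $\varphi_k$ depends on $x$ only through $C_k(x)$. With $f_k^x(z)=\int_0^H\varphi_k(x,y)\mathbf 1\{z>y\}\,dy$, they have the following properties.*

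*(a) For all $x$ and $y$, $\ \sum_k\varphi_k(x,y+2L\varepsilon_k)\le1+1/H$.*

*(b) For all $x$ and $k$, $\ \int_0^H\varphi_k(x,y)\,dy\le\lambda_k\,\mathbf 1\{\mathrm{gap}(x)\le24L\varepsilon_k\}$.*

*(c) The nonnegative numbers*
$$b_k(x)=\sup_{x'\in C_k(x)}\mathbb Ef_k^x\big(Y(x')+3L\varepsilon_k\big)-\mathbb Ef_k^x\big(Y(x)\big)$$
*satisfy $\sum_kb_k(x)\le(2m+4)L\varepsilon_m+\mathrm{gap}(x)/2$.*

*Proof.* Fix a representative point in every cell, and let $c_k$ be that of $C_k(x)$. Let
$$\mathcal Y_k=r_h(c_k)+V^\star_{h+1}\big(\operatorname{supp}p_h(c_k)\big),$$
so that $Y(c_k)\in\mathcal Y_k$ almost surely.

Call $k$ *terminal* if $k=m$ or $\mathrm{gap}(c_k)>10L\varepsilon_k$. For terminal $k$, set $\chi_k=0$. Otherwise set
$$\chi_k(y)=\min\left\{1,\ \Big(2-\frac{\operatorname{dist}(y,\mathcal Y_k)}{\Lambda L\varepsilon_k}\Big)_+\right\}.$$
Define $\varphi_k=\chi_0\cdots\chi_{k-1}(1-\chi_k)$. The sum telescopes to one because $\chi_m=0$. By nesting, $C_k(x)$ determines $\chi_0,\dots,\chi_k$, and hence $\varphi_k$.

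(a) The Lipschitz constant of $\varphi_k$ in $y$ is at most $\sum_{i\le k}(\Lambda L\varepsilon_i)^{-1}\le2/(\Lambda L\varepsilon_k)$. The shift by $2L\varepsilon_k$ changes it by at most $4/\Lambda$. The total change is at most $4(m+1)/\Lambda\le1/H$.

(b) The case $k=0$ follows from $\lambda_0=H$ and $\mathrm{gap}\le L$. For $k\ge1$, the function $\varphi_k$ vanishes unless $k-1$ is nonterminal. In that case
$$\mathrm{gap}(x)\le10L\varepsilon_{k-1}+2L\varepsilon_{k-1}=24L\varepsilon_k,$$
and $\varphi_k$ is supported within distance $4\Lambda L\varepsilon_k$ of $\mathcal Y_{k-1}$. For any $r\ge\varepsilon_k$, the set $\mathcal Y_{k-1}$ is covered by $M(r)$ intervals of half-length $Lr$. The support of $\varphi_k$ therefore has length at most $2(1+4\Lambda)LrM(r)\le10\Lambda LrM(r)$. Take the infimum over $r$.

(c) Let $k^\star$ be the first terminal index. For $k>k^\star$ we have $\varphi_k=0$, so $b_k=0$.

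For $k<k^\star$, the function $\varphi_k$ vanishes within distance $\Lambda L\varepsilon_k\ge4L\varepsilon_k$ of $\mathcal Y_k$. Thus, almost surely and for every $z$,
$$\big|f_k^x(z)-f_k^x(Y(c_k))\big|\le\big(|z-Y(c_k)|-4L\varepsilon_k\big)_+ .$$
Apply this to $z=Y(x')+3L\varepsilon_k$ and to $z=Y(x)$, coupling each with $Y(c_k)$ as in Lemma 1. By (3), $b_k\le2L\varepsilon_m$.

Finally, $f^x_{k^\star}$ is 1-Lipschitz, so $b_{k^\star}\le4L\varepsilon_{k^\star}$. If $k^\star=m$, this bound is $4L\varepsilon_m$. Otherwise $\mathrm{gap}(x)\ge\mathrm{gap}(c_{k^\star})-2L\varepsilon_{k^\star}>8L\varepsilon_{k^\star}$, and so $b_{k^\star}\le\mathrm{gap}(x)/2$. ∎

### A.5 Regret bound

*Proof of Theorem 1.* We work on $\mathcal E$, which does not depend on $m$. Fix $m$ and $h$.

**One cell.** Suppose the current visit to a cell is its $\nu$-th, and its last completed stage has length $n=e_i$. Since $e_{j+1}-e_j=\lfloor e_j/H\rfloor\ge e_j/(2H)$, we have
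$$\nu\le\sum_{j\le i+1}e_j\le(2H+1)e_{i+1}\le6Hn .$$
Rounding $y$ down to the grid in (4) gives $\hat u(y)\le u(y-\varepsilon_D)+11\iota/\sqrt n$. Together with (5), this yields
$$\overline G(y-2L\varepsilon_k)\le u(y-3L\varepsilon_k)+(\hat v-\hat u)(y-2L\varepsilon_k)+1000\,\iota\sqrt{H/\nu}.\tag{7}$$
If no stage is complete, then $\nu\le H$, and the last term alone bounds $\overline G=1$.

**One visit.** Let $x=x_h^t$. The action is greedy, so $\zeta_h^t+\mathrm{gap}(x)=\overline Q{}^t_h(x)-Q_h^\star(x)$. We bound the inner minimum in (1) by the average with weights $\varphi_k(x,y)$:
$$\overline Q{}_h^t(x)\le(m+1)L\varepsilon_m+\sum_k\int_0^H\varphi_k(x,y)\,\overline G{}^t_{h,C_k(x)}(y-2L\varepsilon_k)\,dy .$$
We also have $Q_h^\star(x)=\sum_k\mathbb Ef_k^x(Y(x))$.

Let $I_k^t$ be the set of episodes in the last completed stage of $C_k(x)$, which may be empty. Let $\nu_k^t$ be the rank of the current visit to that cell. Define
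$$P_k^\tau=\int_{Y^\tau}^{z^\tau}\varphi_k(x^\tau,y+2L\varepsilon_k)\,dy,$$
which is nonnegative by Lemma 3. For $\tau\in I_k^t$ we have $C_k(x^\tau)=C_k(x)$, and hence $\varphi_k(x^\tau,\cdot)=\varphi_k(x,\cdot)$.

Now integrate (7) against $\varphi_k(x,\cdot)$ over $[0,H]$. The first term contributes at most $\mathbb Ef_k^x(Y(x))+b_k(x)$. The second contributes at most the average of $P_k^\tau$ over $I_k^t$. The third is controlled by Lemma 4(b). Applying Lemma 4(c), with empty averages read as zero, we obtain
$$\zeta_h^t+\tfrac12\mathrm{gap}(x)\le(3m+5)L\varepsilon_m+\sum_k\frac1{|I_k^t|}\sum_{\tau\in I_k^t}P_k^\tau+1000\,\iota\sum_k\lambda_k\sqrt{\frac H{\nu_k^t}}\ \mathbf 1\{\mathrm{gap}(x)\le24L\varepsilon_k\}.\tag{8}$$

**Sum over episodes.** We use the counting argument of Jin et al. (2018), in the staged form of Zhang et al. (2020). For fixed $k$, a stage of length $n$ serves as $I_k^t$ in at most $(1+1/H)n$ episodes. The middle term of (8) therefore sums to at most
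$$\Big(1+\frac1H\Big)\sum_\tau\sum_kP_k^\tau\le\Big(1+\frac1H\Big)^2\sum_\tau\zeta^\tau_{h+1},$$
by Lemma 4(a) and $z^\tau-Y^\tau=\zeta^\tau_{h+1}$.

For each $k$, the last term of (8) involves at most $N_k:=N(\ell(k,m),k)$ cells. Since $\sum_{\nu\le n}\nu^{-1/2}\le2\sqrt n$, Cauchy–Schwarz bounds the corresponding sum of $(\nu_k^t)^{-1/2}$ by $2\sqrt{TN_k}$.

Set $Z_h=\sum_t\zeta_h^t$ and $\Gamma_h=\sum_t\mathrm{gap}_h(x_h^t)$. We have shown that
$$Z_h+\tfrac12\Gamma_h\le\Big(1+\frac1H\Big)^2Z_{h+1}+\Xi,\qquad \Xi=(3m+5)LT\varepsilon_m+2000\,\iota\sum_k\lambda_k\sqrt{HTN_k}.$$
Multiply by $(1+1/H)^{2(h-1)}\in[1,e^2]$ and sum over $h$. Since $Z_1\ge0$ and $Z_{H+1}=0$, we get $\sum_h\Gamma_h\le2e^2H\,\Xi$.

**From gaps to regret.** Let $X_t=\sum_h\mathrm{gap}_h(x_h^t)\in[0,H^2]$. By the Bellman equations, its conditional mean $R_t$, given the past and $s_1^t$, is the regret of episode $t$. Since $e^{-v}\le1-v/2$ on $[0,1]$, the process $\exp\big(H^{-2}\sum_{\tau\le t}(R_\tau/2-X_\tau)\big)$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta/2$,
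$$\mathfrak R^T\le2\sum_h\Gamma_h+2H^2\log(2/\delta).$$
To conclude, use $\lambda_k\le40H(D+1)\min\{1,L\omega(\varepsilon_k)\}$ and $D+1\le\iota$. The term $H^2\log(2/\delta)$ is absorbed by the $k=0$ term of the theorem. ∎

*Proof of Corollary 1.* The definition of $\ell(k,m)$ and condition (2) give
$$N_k\le2^dC\big(\varepsilon_k^{1-1/q}\varepsilon_m^{1/q}\big)^{-d}.\tag{9}$$

For (a), choose $\varepsilon_m\in[T^{-1/d^\star},2T^{-1/d^\star})$. The quantity $\varepsilon_k^{1-\gamma}(\varepsilon_k^{1-1/q}\varepsilon_m^{1/q})^{-d/2}$ is monotone in $k$. Its values at $k=0$ and $k=m$ are $\varepsilon_m^{1-(2+d/q)/2}$ and $\varepsilon_m^{1-(d+2\gamma)/2}$. Both are at most $\varepsilon_m^{1-d^\star/2}\le\varepsilon_m\sqrt T$. Substituting in Theorem 1 proves (a).

For (b), repeat this argument with $\gamma=1$ and bound $\min\{1,L\omega\}$ by $1$.

For (c), use $\omega(\varepsilon)\le K(\varepsilon+\sigma)$ and choose $\varepsilon_m\in[\Delta,2\Delta)$, where
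$$\Delta=\max\big\{(\sigma^2/T)^{1/(d+2)},\ T^{-1/\max\{2,d\}}\big\}.$$
Then $(\varepsilon_k+\sigma)\varepsilon_k^{-d/2}\le2\varepsilon_m\sqrt T$ for every $k\le m$. ∎

## B Proof of Theorem 2

### B.1 Upper bound

Run Multiscale-RandQL with $L=2$ and $\delta=1/(2T)$. Put $\Delta=\Phi(T)/T$. Taking $r=1$ in the definition of $\Phi$ shows that $\Delta\ge T^{-1/2}$. If $\Delta\ge1/2$, the trivial bound $\mathfrak R^T\le2T$ suffices. Otherwise choose $m\le D$ with $\varepsilon_m\in(\Delta,2\Delta]$.

For $r=\varepsilon_k$ with $k\le m$, we have $\eta(r)\le\Delta/r<\varepsilon_m/r\le1$. Therefore $\bar\omega(r)^2/(Tr^{d+2})\le(\varepsilon_m/r)^{2+d/q}$, which rearranges to
$$\bar\omega(r)\sqrt{T\big(r^{1-1/q}\varepsilon_m^{1/q}\big)^{-d}}\le T\varepsilon_m\le2\Phi(T).$$
Theorem 1 and (9) now give the claim.

### B.2 Lower bound

We use the standard reduction to many separate two-armed problems (see, e.g., Rigollet and Zeevi, 2010), with noise chosen to fit $q$ and $\bar\omega$.

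**Construction.** Fix $r\in(0,1]$ and write $\eta=\eta(r)$. Put
$$\epsilon=r\eta^{1/q},\qquad\alpha=\frac{\eta}{4\pi},\qquad M=\Big\lfloor\frac{\bar\omega(r)}r\Big\rfloor\ge1,\qquad N=\min\{T,\lceil\epsilon^{-d}\rceil\},\qquad n=\lfloor T/N\rfloor .$$
Choose distinct points $o_1,\dots,o_N\in\epsilon\mathbb Z^d\cap[0,1]^d$. Each is the initial state of $n$ of the first $Nn\ge T/2$ episodes. The bumps $\psi_i(s)=(1-2\|s-o_i\|_\infty/\epsilon)_+$ are positive on disjoint sets.

Let $U$ be uniform on $[0,1]$. Independently, let $\xi$ have the law
$$\mu(j)=\frac2{M+1}\sin^2\frac{\pi j}{M+1},\qquad j=1,\dots,M .$$
For $\theta\in\{-1,1\}^N$, the first transition leads from $(s,a)$ to $(F,0,\dots,0)$, where
$$F=\frac r2\left(\xi+\mathbf 1\{U\le\tfrac12\}+\sum_i\psi_i(s)\Big[\mathbf 1\big\{U\le\tfrac{1+a\theta_i\alpha}2\big\}-\mathbf 1\{U\le\tfrac12\}\Big]\right).$$
The quantity added to $\xi$ lies in $[0,1]$, so $0\le F\le rM\le1$. The first reward is zero. The second reward is the first coordinate of the state, and the last transition is constant.

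**Membership in the class.** For fixed $(\xi,U)$ and $a$,
$$|F(s,a)-F(s',a)|\le\frac r\epsilon\,\|s-s'\|_\infty\,\mathbf 1\{|U-\tfrac12|\le\alpha/2\}.$$
The $L^q$ norm of the right side is $(r/\epsilon)\alpha^{1/q}\|s-s'\|_\infty\le\|s-s'\|_\infty$. Pairs with different actions are at distance $1$ and impose no further condition. So Assumption 1 holds. For $q=\infty$, the map $F$ is 1-Lipschitz for every value of the noise, and is thus a Lipschitz reparametrization.

Each transition has at most $3M$ outcomes, all in a segment of length at most $\bar\omega(r)$. For $\varepsilon\le r$, this gives $\omega(\varepsilon)\le3M\varepsilon\le3\varepsilon\bar\omega(r)/r\le3\bar\omega(\varepsilon)$. For $\varepsilon\ge r$, one ball of radius $\bar\omega(\varepsilon)\ge\max\{\varepsilon,\bar\omega(r)\}$ covers the support, so $\omega(\varepsilon)\le\bar\omega(\varepsilon)$.

**Information.** At $o_i$, action $a$ gives $2F/r$ the law $P_{a\theta_i}$, where
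$$P_\pm=\tfrac{1\pm\alpha}2\,\mu'+\tfrac{1\mp\alpha}2\,\mu,\qquad\mu'(j)=\mu(j-1).$$
The action $-\theta_i$ has gap $r\alpha/2$. The squared Hellinger distance $\mathsf h^2=\sum_j(\sqrt{P_+}-\sqrt{P_-})^2$ satisfies
$$\mathsf h^2\le\alpha^2\sum_j\frac{(\mu'-\mu)^2}{\mu'+\mu}\le2\alpha^2\sum_j\big(\sqrt{\mu'}-\sqrt\mu\big)^2\le\frac{4\pi^2\alpha^2}{(M+1)^2}=\frac{\eta^2}{4(M+1)^2}.$$
The sums run over $j=1,\dots,M+1$, and the last inequality holds because the sine is 1-Lipschitz.

We claim that $n\mathsf h^2\le1/4$. This is immediate if $n=1$. Otherwise $n\le T\epsilon^d$, and so
$$n\eta^2\le Tr^d\eta^{2+d/q}\le\bar\omega(r)^2/r^2\le(M+1)^2 .$$

**Conclusion.** Consider two parameters that differ only in $\theta_i$. During the first $Nn$ episodes, the observation laws differ only at the $n$ episodes that start from $o_i$. In each of these, the Hellinger affinity is $1-\mathsf h^2/2$, whichever action is played. The two laws of the history therefore have affinity $(1-\mathsf h^2/2)^n\ge7/8$. Their total variation distance is at most $\sqrt{1-(7/8)^2}<1/2$.

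In any of these $n$ episodes, the probabilities of choosing the wrong action under the two parameters thus sum to at least $1/2$. Averaging over a uniform $\theta$, every algorithm satisfies
$$\mathbb E[\mathfrak R^T]\ge Nn\cdot\frac14\cdot\frac{r\alpha}2\ge\frac{T\,r\,\eta(r)}{64\pi}.$$
Taking the supremum over $r$ completes the proof. ∎
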